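\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\GG{\mathcal{G}}
\newcommand\ones{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\vertices}{vert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\br}{best\,resp}
\DeclareMathOperator{\extNash}{extNash}

\title{Bounds on the number of extremal Nash equilibria of bi-matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
We study how many extremal Nash equilibria a possibly degenerate bi-matrix game can have. For all large $n$, we give an explicit symmetric $n\times n$ game with more than $3.72^n$ of them, whereas nondegenerate games have $O(2.6^n)$. We also show that no $n\times n$ game has more than $4\cdot 4.24^n$. If both payoff matrices have rank at most a fixed $r$, we determine the maximal number up to a constant factor. For $n\times n$ games and $r\geq 3$ it is $\Theta(n^{2\lfloor(3r-1)/2\rfloor})$. For $r\geq2$, the corresponding maximum for the reduced games of Feinstein, L\"ohne and Rudloff is $\Theta(n^{2r})$.
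\end{abstract}
\medskip

\section{Introduction}

The Nash equilibria of a bi-matrix game form a finite union of polytopes. Their vertices, the extremal Nash equilibria, were characterized by Mangasarian \cite{Man64} as certain pairs of vertices of two polyhedra. Computing all equilibria of a game usually means listing these pairs, see, e.g., \cite{ARSS10}. Their number is therefore a lower bound on the running time of any such method.

This number has been studied in detail for nondegenerate games, in which no mixed strategy has more pure best responses than the size of its support. Von Stengel \cite{vS99} constructed nondegenerate $n\times n$ games with $(1+\sqrt2-o(1))^n$ equilibria, where $1+\sqrt2\approx2.414$. The upper bound theorem for polytopes limits the number to $O((27/4)^{n/2})$, where $\sqrt{27/4}\approx2.598$, see \cite{Kei97}. More recently, Ickstadt, Theobald and von Stengel settled the $5\times5$ case \cite{ITvS25} and obtained asymptotically sharp bounds for a fixed number of rows \cite{ITvS26}. In a degenerate game, a vertex can have many partners, and these upper bounds do not apply. For the growth rate in general $n\times n$ games, the only earlier bounds we know are the inherited ones: $2.414$ from below, and $27/4=6.75$ from above by counting all pairs of vertices.

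The question is raised concretely by the work of Feinstein, L\"ohne and Rudloff \cite{FLR25}, which allows degenerate games. They compute the extremal equilibria by enumerating the vertices of two epigraphs and testing every pair. Under a rank condition, they also replace a low-rank game by a constrained game in small dimension, the \emph{reduced game}. This reduction preserves the maximal pairs of Nash faces but not the number of extremal equilibria, which drops from $16$ to $12$ in \cite[Example 6.3]{FLR25}. We ask how long the list of extremal equilibria can be, and how much the reduction can shorten it in the worst case.

Let $E(m,n)$ be the maximal number of extremal Nash equilibria of an $m\times n$ game. Our main result is that, for all large $n$,
\[
 3.72^n\;<\;E(n,n)\;\leq\;4\,(2+\sqrt5)^n\;<\;4\cdot4.24^n .
\]
Thus a degenerate game can have exponentially more extremal equilibria than every nondegenerate game of the same size, and exponentially more than its two epigraphs have vertices. The games giving the lower bound are symmetric, and their payoff matrices have rank at most $2n/3$. We do not determine the exact growth rate.

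For fixed rank, our bounds match up to a constant factor. Rank refers here to each of the two payoff matrices, and not to their sum as in the hierarchy of \cite{KT10}. Polynomial-time methods for such games can be found in \cite{LMM03,KT10,GJM11}. If both ranks are at most a fixed $r\geq1$ and $m,n$ are large, we show that the maximal number of extremal equilibria is
\[
 \Theta\bigl((mn)^r(m+n^h)(n+m^h)\bigr),\qquad h=\lfloor (r-1)/2\rfloor .
\]
For odd $r$, the method of \cite{FLR25}, applied to the original game, tests at most this order of pairs, so its worst-case number of tests is optimal. For $r\geq2$, the maximum over the reduced games is $\Theta((mn)^r)$. In the worst case, the reduction therefore saves a factor of order exactly $(m+n^h)(n+m^h)$.

The paper proceeds as follows. Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:lower} contains the exponential construction and Section~\ref{sec:upper} the general upper bound. Low-rank games are treated in Section~\ref{sec:lowrank} and their reduced games in Section~\ref{sec:reduced}. Section~\ref{sec:examples} gives two examples.

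\section{Notation and preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $\Delta_n=\{x\in\R^n_+\mid\ones^\top x=1\}$. The vertex set of a polyhedron $P$ is $\vertices P$, and its relative interior is $\ri P$. All faces are understood to be nonempty.

A \emph{constrained bi-matrix game} $\GG=(A,B;S,T)$ consists of matrices $A,B\in\R^{m\times n}$ and nonempty polytopes $S\subseteq\R^m$, $T\subseteq\R^n$. Its \emph{optimal value functions} are
\[
 \xi(x)=\max_{y\in T}x^\top By\quad(x\in S),\qquad
 \eta(y)=\max_{x\in S}x^\top Ay\quad(y\in T),
\]
with value $\infty$ elsewhere. The maximizers form faces $\br(x)$ of $T$ and $\br(y)$ of $S$. A pair $(x,y)\in S\times T$ is a \emph{Nash equilibrium} if $x\in\br(y)$ and $y\in\br(x)$. It is \emph{extremal}, written $(x,y)\in\extNash\GG$, if in addition
\[
 (x,\xi(x))\in\vertices(\epi\xi)\quad\text{and}\quad(y,\eta(y))\in\vertices(\epi\eta).
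\]
By \cite[Proposition 3.5]{FLR25}, this is equivalent to the definition used there.

By an \emph{$m\times n$ game} $(A,B)$ we always mean the unconstrained case $S=\Delta_m$, $T=\Delta_n$. The extremal equilibria are then the usual extreme equilibria of \cite{Man64,ARSS10}. Consider the slack vectors
\[
 \lambda(x,\alpha)=\begin{pmatrix}x\\ \alpha\ones-B^\top x\end{pmatrix},\qquad
 \lambda'(y,\beta)=\begin{pmatrix}\beta\ones-Ay\\ y\end{pmatrix}
\]
in $\R^{m+n}$. Within the $m$-dimensional affine space $\{(x,\alpha)\mid\ones^\top x=1\}$, the set $\epi\xi$ is given by $\lambda\geq0$. Likewise, $\epi\eta$ is given by $\ones^\top y=1$ and $\lambda'\geq0$. A pair of strategies $(x,y)$ is a Nash equilibrium if and only if
\begin{equation}\label{eq:compl}
 \supp\lambda(x,\xi(x))\cap\supp\lambda'(y,\eta(y))=\emptyset .
\end{equation}

We use the following facts, in which $d$ is fixed and $p$ is large.
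\begin{enumerate}[(P1)]
 \item A $d$-polytope with at most $p$ vertices has $O(p^{\lfloor d/2\rfloor})$ faces \cite{McM70}. The same holds for a triangulated $(d-1)$-sphere with at most $p$ vertices \cite{Sta75}.
 \item For $d\geq2$, the polar of a cyclic $d$-polytope with $p$ vertices has $p$ facets and $\Omega(p^{\lfloor d/2\rfloor})$ vertices \cite{Gal63}.
 \item There is a $4$-polytope with at most $p$ facets that has a two-dimensional projection with $\Omega(p^2)$ vertices \cite{AZ99}.
\end{enumerate}

All our lower bounds use the next observation. The idea of realizing prescribed polytopes as sets of optimal strategies goes back to work on zero-sum games \cite{BKS50,GS50}.

\begin{prop}\label{prop:zero}
 Let $\GG$ be a constrained game with $\xi\geq0$ and $\eta\geq0$. Set $X=\{x\mid\xi(x)=0\}$ and $Y=\{y\mid\eta(y)=0\}$. If $x\in\vertices X$, $y\in\vertices Y$ and $x^\top Ay=x^\top By=0$, then $(x,y)\in\extNash\GG$.
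\end{prop}
\begin{proof}
 We have $x^\top Ay=\eta(y)$ and $x^\top By=\xi(x)$, so $(x,y)$ is a Nash equilibrium. The sets $X\times\{0\}$ and $Y\times\{0\}$ are faces of the epigraphs. Hence their vertices are vertices of the epigraphs.
\end{proof}

The assumption on $\xi$ and $\eta$ holds in every $m\times n$ game in which $A$ has a zero row and $B$ has a zero column. In that case,
\begin{equation}\label{eq:XY}
 X=\{x\in\Delta_m\mid B^\top x\leq0\},\qquad Y=\{y\in\Delta_n\mid Ay\leq0\}.
\end{equation}

\section{Games with many extremal equilibria}\label{sec:lower}

Von Stengel's games \cite{vS99} use two polars of cyclic polytopes whose facets are matched by swapping adjacent positions. We borrow this matching, but apply it to only some of the facets of the polytopes $X$ and $Y$ in \eqref{eq:XY}. The remaining facets correspond to zero rows of $A$ or zero columns of $B$. For these, condition \eqref{eq:compl} holds automatically, and the two players can choose independently. The gain comes from balancing the two kinds of facets.

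Let $1\leq r<n$. Define the nodes $t_j=2j-1$ for $j\leq r$ and $t_j=r+j$ for $r<j\leq n$. Together with $2,4,\dots,2r$ they make up $[n+r]$. Let $\GG_{n,r}$ be the symmetric $n\times n$ game $(A,A^\top)$ with
\begin{equation}\label{eq:game}
 A_{ij}=\begin{cases}
 \displaystyle-\prod_{l\in[n]\setminus\{j\}}\frac{2i-t_l}{t_j-t_l}&\text{if } i\leq r,\\[3ex]
 0&\text{if } i>r.
 \end{cases}
\end{equation}
Then $\rank A\leq r$ and $X=Y=\{x\in\Delta_n\mid Ax\leq0\}$. Every $x\in\R^n$ corresponds to a unique polynomial $f$ of degree less than $n$ with $f(t_j)=x_j$ for all $j$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
 x_i=f(2i-1),\qquad (Ax)_i=-f(2i)\qquad\text{for } i\in[r].
\end{equation}

We call a binary word \emph{even} if it is a concatenation of blocks $1$ and $00$. This is a form of Gale's evenness condition \cite{Gal63}. A word is \emph{admissible} if it has length $n+r$, contains exactly $r+1$ ones, and is either even or an even word followed by a single $0$. Two words $u,v$ of length at least $2s$ are \emph{$s$-compatible} if
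\[
 u_{2i-1}v_{2i}=u_{2i}v_{2i-1}=0\qquad\text{for all } i\in[s].
\]

\begin{prop}\label{prop:words}
 The number of extremal Nash equilibria of $\GG_{n,r}$ is at least the number of ordered $r$-compatible pairs of admissible words.
\end{prop}
\begin{proof}
 Let $u$ be admissible. It has $n-1$ zeros. Let $f_u(s)$ be a positive multiple of $\prod_{t:\,u_t=0}(t-s)$. Each block $00$ contributes a factor $(t-s)(t+1-s)$, and a final single $0$ contributes $n+r-s$. Hence $f_u\geq0$ on $[n+r]$. Since $f_u$ cannot vanish at all $n$ nodes, we can scale it so that $\sum_jf_u(t_j)=1$. By \eqref{eq:lagrange}, the corresponding vector $x^u$ belongs to $X$.

 Suppose that a point of $X$ satisfies with equality all inequalities that are tight at $x^u$. Its polynomial vanishes at the $n-1$ roots of $f_u$ and has the same normalization, so it equals $f_u$. Thus $x^u\in\vertices X$. Different words give different polynomials and hence different vertices. If $u,v$ are $r$-compatible, then
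 \[
  (x^u)^\top Ax^v=-\sum_{i=1}^rf_u(2i-1)f_v(2i)=0,
 \]
 and in the same way $(x^u)^\top A^\top x^v=0$. Proposition~\ref{prop:zero} yields the claim.
\end{proof}

To count these pairs, we introduce a parameter $\tau>1+\sqrt2$ and set
\[
 \theta=\frac{(\tau-1)(\tau^2-2\tau-1)}{4\tau},\qquad
 \theta'=\frac{d\theta}{d\tau}=\frac{2\tau-3-\tau^{-2}}{4}>0 .
\]
The map $\tau\mapsto z=\theta^{-1/2}$ is a diffeomorphism onto $(0,\infty)$. We further define
\begin{equation}\label{eq:param}
\begin{gathered}
 \kappa=\tau+\theta,\qquad a=\frac1{\sqrt{1+4\theta}},\qquad b=\frac{\theta}{\kappa}\Bigl(1+\frac1{\theta'}\Bigr),\\
 \nu=\frac{1+a}{1-a},\qquad \rho=\frac{a}{a+b}.
\end{gathered}
\end{equation}
Note that $a,\rho\in(0,1)$ and $b>0$. Let $H(s;c,d)$ be the number of $s$-compatible pairs $(u,v)$ of even words of length $2s$ in which $u$ has $c$ ones and $v$ has $d$ ones. The next two lemmas estimate these numbers.

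\begin{lem}\label{lem:transfer}
 For $z>0$ we have $\sum_{c,d}H(s;c,d)\,z^{c+d}=(M(z)^s)_{11}$, where
 \[
  M(z)=\begin{pmatrix}
  1+2z^2&z&z&z^2\\ z&1+z^2&0&z\\ z&0&1+z^2&z\\ z^2&z&z&1
  \end{pmatrix}.
 \]
 The spectral radius of $M(z)$ is $\Lambda(z)=\kappa z^2$, and $z\Lambda'(z)/\Lambda(z)=2(1-b)$.
\end{lem}
\begin{proof}
 Read a word from left to right, and let its state be the parity of the number of zeros read so far. The word is even if and only if every $1$ is read in state $0$ and the final state is $0$. We read two letters at a time. In state $0$, the pairs $00$ and $11$ keep the state and $10$ changes it. In state $1$, the pair $00$ keeps the state and $01$ changes it. No other pairs can occur.

 Two pairs of letters are compatible if and only if one of them is $00$, or both are $10$, or both are $01$. Give each letter $1$ the weight $z$, and order the joint states of the two words as $(0,0),(0,1),(1,0),(1,1)$. The resulting transfer matrix is $M(z)$, which proves the first statement.

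 Let $e=2\tau/(z(\tau-1))$. By the definition of $\theta$, we have $2ze=z^2(\tau^2-2\tau-1)$. Using this identity in the first and last rows, we see that $(\tau+1,e,e,\tau-1)^\top$ is an eigenvector of $M(z)$ with eigenvalue $1+\tau z^2=\kappa z^2$. The eigenvector is positive, so this eigenvalue is the spectral radius. Finally, $z\,d\theta/dz=-2\theta$ and $d\kappa/d\theta=1+1/\theta'$, which gives the formula for the derivative.
\end{proof}

\begin{lem}\label{lem:balanced}
 Fix $\tau$. There are integers $c=c(r)$ such that, as $r\to\infty$ through the even numbers,
 \[
  c=(1-b)r+o(r)\quad\text{and}\quad H(r;c,c)\geq\kappa^r z^{2(r-c)}e^{-o(r)} .
 \]
\end{lem}
\begin{proof}
 Let $s=r/2$ and $\Lambda=\Lambda(z)$. Since $M(z)$ is primitive, the Perron--Frobenius theorem shows that the sum in Lemma~\ref{lem:transfer} is $\Omega(\Lambda^s)$. Since the matrices are symmetric, we also have $(M(\tilde z)^s)_{11}\leq\Lambda(\tilde z)^s$ for every $\tilde z>0$.

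 Let $\varepsilon>0$. For any $\omega>0$, the terms of the sum with $c+d\geq(2-2b+\varepsilon)s$ add up to at most
 \[
  \Bigl(\exp\bigl(-\omega(2-2b+\varepsilon)\bigr)\,\Lambda(z\exp\omega)\Bigr)^s .
 \]
 By the formula for the derivative, this is $o(\Lambda^s)$ if $\omega$ is small enough. The terms with $c+d\leq(2-2b-\varepsilon)s$ are treated in the same way with $\omega<0$. As $\varepsilon$ is arbitrary and there are at most $(2s+1)^2$ terms, we can choose $c',d'$, depending on $s$, such that
 \[
  c'+d'=2(1-b)s+o(s),\qquad H(s;c',d')\,z^{c'+d'}\geq\Lambda^se^{-o(s)} .
 \]
 Put $c=c'+d'$. If $(u,v)$ and $(\tilde u,\tilde v)$ are counted by $H(s;c',d')$, then the pair of concatenations $(u\tilde v,v\tilde u)$ is counted by $H(r;c,c)$. Therefore
 \[
  H(r;c,c)\geq H(s;c',d')^2\geq\Lambda^rz^{-2c}e^{-o(r)},
 \]
 and $\Lambda=\kappa z^2$ completes the proof.
\end{proof}

\begin{thm}\label{thm:lower}
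 Fix $\tau>1+\sqrt2$, let $\kappa,\nu,\rho$ be as in \eqref{eq:param}, and let $r=2\lfloor\rho n/2\rfloor$. Then, as $n\to\infty$,
 \[
  |\extNash\GG_{n,r}|\geq\bigl(\kappa^\rho\nu^{1-\rho}-o(1)\bigr)^n .
 \]
\end{thm}
\begin{proof}
 Take $c$ from Lemma~\ref{lem:balanced} and set $q=r+1-c$ and $j=\lfloor(n-r-q)/2\rfloor$. Since $b\rho=a(1-\rho)$, we have
 \[
  q=a(n-r)+o(n),\qquad j=\tfrac12(1-a)(n-r)+o(n).
 \]
 In particular, both numbers are positive for large $n$.

 Start with a pair of words counted by $H(r;c,c)$. To each word, independently, append one of the $\binom{q+j}{q}$ even words made of $q$ blocks $1$ and $j$ blocks $00$. If $n-r-q$ is odd, append one more $0$. Both words now have length $n+r$ and contain $r+1$ ones. They are admissible and $r$-compatible, so Proposition~\ref{prop:words} gives
 \begin{equation}\label{eq:count}
  |\extNash\GG_{n,r}|\geq H(r;c,c)\binom{q+j}{q}^2 .
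 \end{equation}
 The ratio $q/(q+j)$ tends to $\gamma=2a/(1+a)$. We have $1-\gamma=1/\nu$ and $\gamma^2\nu=4a^2/(1-a^2)=z^2$. By Stirling's formula,
 \[
  \binom{q+j}{q}^2=\gamma^{-2q}(1-\gamma)^{-2j}e^{o(n)}=z^{-2q}\nu^{n-r}e^{o(n)} .
 \]
 Since $q=r-c+1$, the powers of $z$ in \eqref{eq:count} cancel up to a constant. The right-hand side is thus at least $\kappa^r\nu^{n-r}e^{-o(n)}$.
\end{proof}

\begin{cor}\label{cor:lower}
 For all large $n$, there is a symmetric $n\times n$ game $(A,A^\top)$ with $\rank A\leq2n/3$ and more than $3.72^n$ extremal Nash equilibria.
\end{cor}
\begin{proof}
 Choose $\tau=3.2175$. Then $\theta=0.50265\ldots$, $a=0.57633\ldots$ and $b=0.2970\ldots$, so that
 \[
  \kappa=3.7201\ldots,\qquad\nu=3.7206\ldots,\qquad\rho=0.659\ldots
 \]
 Both $\kappa$ and $\nu$ exceed $3.72$, and $\rho<2/3$.
\end{proof}

As $\tau$ decreases to $1+\sqrt2$, we have $\rho\to1$, and the rate in Theorem~\ref{thm:lower} tends to von Stengel's rate $1+\sqrt2$. In the other direction, $\tau=5$ gives $\rho<0.34$ and $\kappa^\rho\nu^{1-\rho}>2.94$. So rank $0.34n$ is already enough to exceed the upper bound for nondegenerate games.

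\section{An upper bound for arbitrary games}\label{sec:upper}

By \eqref{eq:compl}, a vertex of $\epi\xi$ can have many partners only if few of its slacks are positive. We therefore count vertices with weights. The following lemma combines known techniques. Splitting the vertices into two classes by a linear function is as in Seidel's proof of the asymptotic upper bound theorem \cite{Sei95}. The use of set pairs in this context is due to Alon and Kalai \cite{AK85}, and the random subset argument is that of Tuza's set-pair inequality \cite{Tuz87}. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$.

\begin{lem}\label{lem:weights}
 Let $P=\{p\mid\ell_i(p)\geq0,\ i\in[N]\}$, where the $\ell_i$ are affine functions on a $d$-dimensional affine space. For $v\in\vertices P$, let $C(v)=\{i\mid\ell_i(v)>0\}$. Then
 \[
  \sum_{v\in\vertices P}\varphi^{-|C(v)|}\leq2\varphi^d\qquad\text{and}\qquad|\vertices P|\leq2\varphi^N .
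 \]
\end{lem}
\begin{proof}
 Let $g$ be an affine function that is injective on $\vertices P$. For each vertex $v$, choose a set $I(v)\subseteq[N]\setminus C(v)$ of $d$ indices whose functions $\ell_i$ have linearly independent linear parts. Then
 \[
  g-g(v)=\sum_{i\in I(v)}\alpha_i\ell_i
 \]
 for suitable coefficients $\alpha_i$. At most $d/2$ of them are negative, or at most $d/2$ are positive. Let $\mathcal V$ be the set of vertices of the first kind, and put $D(v)=\{i\in I(v)\mid\alpha_i<0\}$ for $v\in\mathcal V$. Every vertex $u$ with $C(u)\cap D(v)=\emptyset$ satisfies $g(u)\geq g(v)$.

 Let $W\subseteq[N]$ contain each index independently with probability $\varphi^{-1}$. For $v\in\mathcal V$, consider the event that $C(v)\subseteq W$ and $D(v)\cap W=\emptyset$. Its probability is
 \[
  \varphi^{-|C(v)|}\varphi^{-2|D(v)|}\geq\varphi^{-|C(v)|-d}.
 \]
 If the events for $u$ and $v$ both occur, then $C(u)\cap D(v)=C(v)\cap D(u)=\emptyset$. This gives $g(u)=g(v)$ and hence $u=v$. The events are thus disjoint, and $\sum_{v\in\mathcal V}\varphi^{-|C(v)|}\leq\varphi^d$. The same argument with $-g$ covers the vertices of the second kind. The second inequality follows from the first because $|C(v)|\leq N-d$.
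\end{proof}

\begin{thm}\label{thm:upper}
 For all $m,n\geq1$ we have $E(m,n)\leq4\varphi^{m+n+\min\{m,n\}}$. In particular, $E(n,n)\leq4(2+\sqrt5)^n$.
\end{thm}
\begin{proof}
 Assume $m\leq n$. Let $v$ be a vertex of $\epi\xi$ and $C(v)=\supp\lambda(v)$. By \eqref{eq:compl}, its partners in extremal equilibria are the vertices of the polyhedron obtained from $\epi\eta$ by imposing $\lambda'_i=0$ for all $i\in C(v)$. If this polyhedron is nonempty, it is described by $m+n-|C(v)|$ inequalities within an affine space. Using both parts of Lemma~\ref{lem:weights}, we get
 \[
  |\extNash\GG|\leq\sum_{v\in\vertices(\epi\xi)}2\varphi^{m+n-|C(v)|}\leq4\varphi^{2m+n}.
 \]
 The last statement follows from $\varphi^3=2+\sqrt5$.
\end{proof}

\section{Low rank games}\label{sec:lowrank}

From now on, $r\geq1$ is fixed and $h=\lfloor(r-1)/2\rfloor$. Asymptotic statements hold for all $m,n$ above a threshold depending on $r$, and the implied constants depend only on $r$. Let $E_r(m,n)$ be the maximal number of extremal Nash equilibria of an $m\times n$ game with $\rank A\leq r$ and $\rank B\leq r$.

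The reduction in \cite{FLR25} requires, for a number $t\neq0$, that
\begin{equation}\label{eq:red}
 \dim(\ran A+\ran B)=\rank(A+tB)=\dim(\ran A^\top+\ran B^\top).
\end{equation}
We will see that this condition does not affect the order of $E_r(m,n)$. We need one lemma for each direction.

\begin{lem}\label{lem:X}
 For all large $p,q$, there is a matrix $W\in\R^{p\times q}$ of rank at most $r$ such that $X(W)=\{x\in\Delta_p\mid W^\top x\leq0\}$ has $\Omega(p^r(p+q^h))$ vertices.
\end{lem}
\begin{proof}
 We give two constructions and take the better one. Unused columns of $W$ are zero.

 First, split $[p]$ into $r+1$ classes of nearly equal size, and let $\sigma_i(x)$ be the sum of the coordinates of $x$ in class $i$. The $2r$ inequalities $\pm(\sigma_i(x)-\sigma_{r+1}(x))\leq0$, $i\in[r]$, form a system of rank $r$. They cut out of $\Delta_p$ a product of $r+1$ simplices, which has $\Omega(p^{r+1})$ vertices. This suffices if $r\leq2$, since then $h=0$.

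 Second, let $r\geq3$ and use $r$ classes, so that $\sigma$ maps $\Delta_p$ onto $\Delta_r$. By (P2), there is an $(r-1)$-polytope $K\subseteq\ri\Delta_r$ with $q$ facets and $\Omega(q^h)$ vertices. Within $\Delta_r$, it is described by $q$ homogeneous inequalities. Hence $\{x\in\Delta_p\mid\sigma(x)\in K\}$ equals $X(W)$ for a matrix $W$ of rank at most $r$. The fibers of $\sigma$ over the vertices of $K$ are disjoint faces of $X(W)$. Each is a product of $r$ simplices with $\Omega(p^r)$ vertices.
\end{proof}

For $x\in\Delta_m$, let $J(x)\subseteq[n]$ be the set of pure best responses to $x$. Define $I(y)\subseteq[m]$ for $y\in\Delta_n$ in the same way.

\begin{lem}\label{lem:responses}
 Let $\rank B\leq r$, and let $\mathcal J$ be the family of all sets $J(x)$ different from $[n]$.
 \begin{enumerate}[(i)]
  \item A vertex $(x,\xi(x))$ of $\epi\xi$ is determined by $\supp x$ and $J(x)$. We have $|\supp x|\leq r+1$, and $|\supp x|\leq r$ if $J(x)\in\mathcal J$.
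  \item We have $|\mathcal J|=O(n^{\lfloor r/2\rfloor})$ and $\sum_{J\in\mathcal J}|J|^s=O(n^{s+h})$ for $s\in\{r,r+1\}$.
 \end{enumerate}
\end{lem}
\begin{proof}
 The convex hull $\Pi$ of the columns $b^1,\dots,b^n$ of $B$ has dimension at most $r$. Each set $J(x)$ has the form $\{j\mid b^j\in F\}$ for a face $F$ of $\Pi$, and $F\neq\Pi$ if $J(x)\neq[n]$.

 (i) A vertex is the unique solution of its tight constraints. So $x$ is the only vector that vanishes outside $\supp x$ and satisfies $\ones^\top x=1$ and $(b^j-b^l)^\top x=0$ for all $j,l\in J(x)$. These last equations, together with the normalization, have rank at most $1+\dim F$. Thus $|\supp x|\leq1+\dim F$.

 (ii) The first bound is (P1). Fix $j$, and let $v$ be a vertex of the smallest face containing $b^j$. Every face containing $b^j$ contains $v$. Apart from $\{v\}$ itself, the faces containing $v$ correspond to the faces of the vertex figure at $v$. This is a polytope of dimension at most $r-1$ with at most $n$ vertices. By (P1), $j$ belongs to $O(n^h)$ members of $\mathcal J$. Therefore $\sum_{J\in\mathcal J}|J|^s\leq n^{s-1}\sum_{J\in\mathcal J}|J|=O(n^{s+h})$.
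\end{proof}

\begin{thm}\label{thm:rank}
 For fixed $r\geq1$,
 \[
  E_r(m,n)=\Theta\bigl((mn)^r(m+n^h)(n+m^h)\bigr).
 \]
 This order is attained by games that satisfy \eqref{eq:red} for every $t\neq0$.
\end{thm}
\begin{proof}
 For the upper bound, we use Lemma~\ref{lem:responses} for both players. Group the extremal equilibria $(x,y)$ according to the pair $(I,J)=(I(y),J(x))$. Since $\supp x\subseteq I$, part (i) leaves at most $|I|^r$ choices for $x$ if $J\neq[n]$, and at most $|I|^{r+1}$ if $J=[n]$. The corresponding statement holds for $y$. Summing with part (ii), we obtain the following bounds:
 \[
 \begin{array}{c|cc}
   & J\neq[n] & J=[n]\\ \hline
  I\neq[m] & O(m^{r+h}n^{r+h}) & O(m^{r+1+h}n^{r})\\
  I=[m] & O(m^{r}n^{r+1+h}) & O(m^{r+1}n^{r+1})
 \end{array}
 \]
 The four monomials add up to $(mn)^r(m+n^h)(n+m^h)$.

 For the lower bound, split the rows and the columns into two nearly equal parts and set
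 \begin{equation}\label{eq:block}
  A=\begin{pmatrix}0&0\\ W_2^\top&0\end{pmatrix},\qquad
  B=\begin{pmatrix}0&W_1\\0&0\end{pmatrix},
 \end{equation}
 where $W_1,W_2$ are matrices of the appropriate sizes from Lemma~\ref{lem:X}. The sets $X(W_1)\times\{0\}$ and $X(W_2)\times\{0\}$ are faces of the polytopes $X$ and $Y$ in \eqref{eq:XY}. They have $\Omega(m^r(m+n^h))$ and $\Omega(n^r(n+m^h))$ vertices, respectively. Points $x$ and $y$ of these faces satisfy $x^\top A=0$ and $By=0$. By Proposition~\ref{prop:zero}, every pair of their vertices is an extremal equilibrium. All three numbers in \eqref{eq:red} equal $\rank W_1+\rank W_2$.
\end{proof}

For $m=n$ and $r=1,2,3,4,5$, the orders are $n^4,n^6,n^8,n^{10},n^{14}$. Step (C) of the method in \cite[Section 3]{FLR25} tests every pair in $\vertices(\epi\xi)\times\vertices(\epi\eta)$. For odd rank, this number is at most a constant multiple of the worst-case output.

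\begin{cor}\label{cor:pairs}
 Let $r$ be fixed and odd. Every $m\times n$ game with $\rank A\leq r$ and $\rank B\leq r$ satisfies
 \[
  |\vertices(\epi\xi)|\cdot|\vertices(\epi\eta)|=O(E_r(m,n)).
 \]
\end{cor}
\begin{proof}
 By Lemma~\ref{lem:responses}, $\epi\xi$ has $O(m^{r+1}+m^rn^{\lfloor r/2\rfloor})$ vertices, and the symmetric bound holds for $\epi\eta$. For odd $r$ we have $\lfloor r/2\rfloor=h$, and Theorem~\ref{thm:rank} applies.
\end{proof}

\section{Reduced games}\label{sec:reduced}

Let $(A,B)$ be an $m\times n$ game satisfying \eqref{eq:red}, and let $k=\rank(A+tB)$. Take a singular value decomposition $A+tB=U\Sigma V^\top$ with $U\in\R^{m\times k}$ and $V\in\R^{n\times k}$. The \emph{reduced game} of \cite{FLR25} is the constrained game
\[
 \bar\GG=\bigl(U^\top AV,\;U^\top BV;\;U^\top[\Delta_m],\;V^\top[\Delta_n]\bigr),
\]
where square brackets denote images. Let $\bar E_r(m,n)$ be the maximum of $|\extNash\bar\GG|$ over all reduced games of $m\times n$ games with $\rank A\leq r$ and $\rank B\leq r$. We begin with an upper bound for arbitrary constrained games.

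\begin{prop}\label{prop:nested}
 Let $\GG=(A,B;S,T)$ be a constrained game in which $S$ and $T$ have dimension at most $2r$ and at most $m$ and $n$ vertices, respectively. Then $|\extNash\GG|=O((mn)^r)$.
\end{prop}
\begin{proof}
 Let $S_x$ be the smallest face of $S$ containing $x$, and define $T_y$ likewise. We claim that a vertex $(x,\xi(x))$ of $\epi\xi$ is determined by $S_x$ and $\br(x)$. Suppose that $x'\neq x$ has the same two faces. For small $|\varepsilon|$, the point $x+\varepsilon(x'-x)$ lies in $S_x$. Against it, the vertices of $\br(x)$ still give equal payoffs, and the other vertices of $T$ still give smaller ones. So $\xi$ is affine on a segment with midpoint $x$, a contradiction.

 An extremal equilibrium $(x,y)$ is therefore determined by the two nested pairs of faces $S_x\subseteq\br(y)$ and $T_y\subseteq\br(x)$. It remains to show that $S$ has $O(m^r)$ nested pairs $F\subseteq F'$, and we may assume $\dim S\geq2$. The pairs with $F'=S$ are covered by (P1). For the others, triangulate the boundary complex of $S$ without new vertices. Choose a simplex of dimension $\dim F$ in $F$, and a simplex of dimension $\dim F'$ in $F'$ that contains the first. These two simplices determine $F$ and $F'$. By (P1), there are $O(m^r)$ choices for the second simplex, and then at most $2^{2r}$ for the first.
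\end{proof}

\begin{lem}\label{lem:section}
 Let $r\geq2$. For all large $m$, there are a polytope $K\subseteq\R^{2r}$ with at most $m$ vertices and the origin in its interior, and an $r$-dimensional linear subspace $L$, such that $K\cap L$ has $\Omega(m^r)$ vertices.
\end{lem}
\begin{proof}
 Let $p=\lfloor m/(r-1)\rfloor$. Polarity turns projections into sections. By (P3), there is a polytope $Z\subseteq\R^4$ with at most $p$ vertices and the origin in its interior, such that the polygon $Z_1=Z\cap(\R^2\times\{0\})$ has $\Omega(p^2)$ vertices. Let $Z_2,\dots,Z_{r-1}\subseteq\R^2$ be $p$-gons with the origin in their interiors. After suitable rotations, at least half of the vertices of each $Z_i$ have a positive first coordinate.

 Place $Z,Z_2,\dots,Z_{r-1}$ in the factors of $\R^4\times(\R^2)^{r-2}$, and let $K$ be the convex hull of their union. Let $L$ be the subspace on which the last two coordinates of the factor $\R^4$ vanish and the first coordinates of all $r-1$ factors agree. Then $\dim L=r$. Moreover, $K\cap L=K'\cap L$, where $K'$ is the convex hull of $Z_1,\dots,Z_{r-1}$.

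 Choose a vertex $v^i$ of each $Z_i$ with first coordinate $v^i_1>0$. For each $i$, there is a linear function on the $i$-th factor whose maximum over $Z_i$ is $1$ and is attained only at $v^i$. The sum of these functions shows that the simplex with vertices $v^1,\dots,v^{r-1}$ is a face of $K'$. This simplex meets $L$ in exactly one point, whose barycentric coordinates are proportional to $1/v^i_1$. The point is thus a vertex of $K'\cap L$. It lies in the relative interior of the simplex, so different choices give different vertices. There are $\Omega(p^2\cdot p^{r-2})$ choices.
\end{proof}

\begin{thm}\label{thm:reduced}
 For fixed $r\geq2$ we have $\bar E_r(m,n)=\Theta((mn)^r)$.
\end{thm}
\begin{proof}
 Since $k\leq2r$, the upper bound follows from Proposition~\ref{prop:nested}.

 For the lower bound, let $L_1=\R^r\times\{0\}$ and $L_2=\{0\}\times\R^r$. By Lemma~\ref{lem:section} and linear changes of coordinates, there are polytopes $S,T\subseteq\R^{2r}$ with at most $m$ and $n$ vertices and the origin in their interiors, such that $S\cap L_1$ has $\Omega(m^r)$ vertices and $T\cap L_2$ has $\Omega(n^r)$ vertices. Consider the game
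 \[
  \hat\GG=(\hat A,\hat B;S,T),\qquad\hat A=\diag(I_r,0),\quad\hat B=\diag(0,I_r).
 \]
 As the origin is interior to $T$, we have $\xi\geq0$, with equality exactly on $S\cap\ker\hat B^\top=S\cap L_1$. Likewise, $\eta\geq0$, with equality exactly on $T\cap L_2$. Both payoffs vanish on $L_1\times L_2$. By Proposition~\ref{prop:zero}, $\hat\GG$ has $\Omega((mn)^r)$ extremal equilibria.

 It remains to realize $\hat\GG$ as a reduced game. Let the rows of $P\in\R^{m\times2r}$ and $Q\in\R^{n\times2r}$ list the vertices of $S$ and $T$, with repetitions if necessary. Both matrices have rank $2r$. Hence $A=P\hat AQ^\top$ and $B=P\hat BQ^\top$ have rank $r$, and $A+B=PQ^\top$ has rank $2r$. So \eqref{eq:red} holds with $t=1$. Since $\ran U=\ran P$ and $\ran V=\ran Q$, there are invertible matrices $G_1,G_2$ with $P=UG_1$ and $Q=VG_2$. We obtain
 \[
  \bar\GG=\bigl(G_1\hat AG_2^\top,\;G_1\hat BG_2^\top;\;G_1^{-\top}[S],\;G_2^{-\top}[T]\bigr).
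 \]
 The linear isomorphism $(x,y)\mapsto(G_1^{-\top}x,G_2^{-\top}y)$ maps the strategy sets of $\hat\GG$ onto those of $\bar\GG$ and preserves both payoffs. It therefore maps $\extNash\hat\GG$ onto $\extNash\bar\GG$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example illustrates the construction of Section~\ref{sec:lower}.

\begin{ex}
 For $n=5$ and $r=2$, the nodes are $1,3,5,6,7$, and \eqref{eq:game} gives
 \[
  A=\frac1{40}\begin{pmatrix}
  -10&-50&50&-40&10\\
  1&-15&-45&24&-5\\
  0&0&0&0&0\\0&0&0&0&0\\0&0&0&0&0
  \end{pmatrix}.
 \]
 The admissible words $1001001$ and $0000111$ are $2$-compatible. They yield the extremal equilibrium $x=\frac12(1,0,0,0,1)^\top$, $y=\frac1{21}(0,0,1,5,15)^\top$. There are ten admissible words, which we sort by their first four letters:
 \[
 \begin{array}{l|ccccccc}
  \text{first four letters}&1110&1100&1001&1000&0011&0010&0000\\ \hline
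  \text{number of words}&1&2&2&1&2&1&1\\
  \text{partners per word}&2&4&4&7&4&6&10
 \end{array}
 \]
 Hence $(A,A^\top)$ has at least $49$ extremal equilibria. A nondegenerate $5\times5$ game has at most $31$ \cite{ITvS25}.
\end{ex}

The second example has the size and ranks of the largest experiment in \cite{FLR25}.

\begin{ex}
 Let $m=n=500$ and $r=2$. In \eqref{eq:block}, use parts of sizes $496$ and $4$. Take $W_1=W_2$ from the first construction in Lemma~\ref{lem:X}, with classes of sizes $165$, $165$ and $166$. The payoffs lie in $\{-1,0,1\}$, and we obtain $(165^2\cdot166)^2>2\cdot10^{13}$ extremal equilibria. They all satisfy $A^\top x=B^\top x=0$ and $Ay=By=0$. Thus they all correspond to the single equilibrium $(U^\top x,V^\top y)=(0,0)$ of the reduced game. Such a collapse cannot be expected in general. For $n\times n$ games with $r=2$, Theorems~\ref{thm:rank} and~\ref{thm:reduced} show that the reduction lowers the worst case from $\Theta(n^6)$ to $\Theta(n^4)$.
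\end{ex}

\begin{thebibliography}{99}

\bibitem{AK85} N.~Alon and G.~Kalai. A simple proof of the upper bound theorem. \emph{European J. Combin.}, 6:211--214, 1985.

\bibitem{AZ99} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. In \emph{Advances in Discrete and Computational Geometry}, Contemp. Math. 223, pages 57--90. AMS, 1999.

\bibitem{ARSS10} D.~Avis, G.~D. Rosenberg, R.~Savani, and B.~von Stengel. Enumeration of Nash equilibria for two-player games. \emph{Econom. Theory}, 42:9--37, 2010.

\bibitem{BKS50} H.~F. Bohnenblust, S.~Karlin, and L.~S. Shapley. Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}, pages 51--72. Princeton University Press, 1950.

\bibitem{FLR25} Z.~Feinstein, A.~L\"ohne, and B.~Rudloff. Computing all Nash equilibria of low-rank bi-matrix games. arXiv:2509.11718, 2025.

\bibitem{Gal63} D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proc. Sympos. Pure Math. 7, pages 225--232. AMS, 1963.

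\bibitem{GS50} D.~Gale and S.~Sherman. Solutions of finite two-person games. In \emph{Contributions to the Theory of Games I}, pages 37--49. Princeton University Press, 1950.

\bibitem{GJM11} J.~Garg, A.~X. Jiang, and R.~Mehta. Bilinear games: polynomial time algorithms for rank based subclasses. arXiv:1109.6182, 2011.

\bibitem{ITvS25} C.~Ickstadt, T.~Theobald, and B.~von Stengel. A stable-set bound and maximal numbers of Nash equilibria in bimatrix games. arXiv:2411.12385, version of September 2025.

\bibitem{ITvS26} C.~Ickstadt, T.~Theobald, and B.~von Stengel. Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878, 2026.

\bibitem{KT10} R.~Kannan and T.~Theobald. Games of fixed rank: a hierarchy of bimatrix games. \emph{Econom. Theory}, 42:157--173, 2010.

\bibitem{Kei97} H.~Keiding. On the maximal number of Nash equilibria in an $n\times n$ bimatrix game. \emph{Games Econom. Behav.}, 21:148--160, 1997.

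\bibitem{LMM03} R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{Proc. 4th ACM Conference on Electronic Commerce}, pages 36--41, 2003.

\bibitem{Man64} O.~L. Mangasarian. Equilibrium points of bimatrix games. \emph{J. Soc. Indust. Appl. Math.}, 12:778--780, 1964.

\bibitem{McM70} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184, 1970.

\bibitem{Sei95} R.~Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput. Geom.}, 5:115--116, 1995.

\bibitem{Sta75} R.~P. Stanley. The upper bound conjecture and Cohen--Macaulay rings. \emph{Stud. Appl. Math.}, 54:135--142, 1975.

\bibitem{Tuz87} Zs.~Tuza. Inequalities for two set systems with prescribed intersections. \emph{Graphs Combin.}, 3:75--80, 1987.

\bibitem{vS99} B.~von Stengel. New maximal numbers of equilibria in bimatrix games. \emph{Discrete Comput. Geom.}, 21:557--568, 1999.

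\end{thebibliography}

\end{document}
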